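# Interpolating $M$ Isometrically Labeled Distributions in a High-Dimensional Wasserstein Space Can Cost $(\log M)^{1/2-o(1)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional generator should reproduce the observed domains and vary smoothly between them. For scalar domain labels, the Wasserstein geodesic generator of Kim et al. (2023) does so without increasing the Lipschitz constant of the observations. We determine how far this guarantee extends to vector labels. For large $M$, we construct at most $M$ distributions whose $p$-Wasserstein distances *equal* the Euclidean distances between their labels, for all $p$ at once. For each $p>1$, every interpolation of them has Lipschitz constant at least of order $\sqrt{\log M}/(\log\log M)^2$. Order $\sqrt{\log M}$ is always attainable, so the exponent $1/2$ is sharp even for isometric labels. In this example, the labels and the distributions live in Euclidean spaces whose dimensions grow with $M$. For labels in $\mathbb R^k$, with isometry relaxed to a Lipschitz condition, the worst loss lies between the orders $\sqrt k/\log k$ and $\sqrt k$.

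## 1. Introduction

Conditional generation is often used at labels for which no data exist. A model is trained on distributions $\mu_1,\dots,\mu_M$ with domain labels $c_1,\dots,c_M$, and is then asked for samples at an intermediate label. If nearby observed labels have nearby distributions, one would like the generated distributions to have the same property.

Kim et al. (2023) make this aim precise in the Wasserstein space of encoded data. Their generator joins two observed domains by a constant-speed geodesic. For scalar labels, joining consecutive domains gives an interpolation with the same Lipschitz constant as the observations. For several domains they average optimal transport maps, and they measure the error by the failure of these maps to compose. They give no counterpart of the speed guarantee for vector labels.

We show that no generator has a counterpart with bounded loss, even when the labels describe the observed geometry perfectly:
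$$W_p(\mu_m,\mu_{m'})=|c_m-c_{m'}|\quad\text{for all }m,m'. \tag{1}$$
Under (1) the observed distributions form a Euclidean metric space, so their distances reveal no curvature. Nevertheless, such data can be as hard to interpolate as arbitrary Lipschitz data, up to a power of $\log\log M$.

Our results are as follows. Both lower bounds concern $p>1$ and distributions on $\mathbb R^d$ with $d$ large.

- Under (1), with the label dimension unrestricted, the best Lipschitz constant can be $(\log M)^{1/2-o(1)}$. This persists when the observed domains need only be fitted approximately (Theorem 1).
- For labels in $\mathbb R^k$ and Lipschitz data, the loss can be of order $\varepsilon\sqrt k/\log k$ even if the optimal transport maps compose up to relative error $\varepsilon$ (Theorem 2).
- A mixture of pairwise geodesics always attains order $\min\{\sqrt k,\sqrt{\log M}\}$, so both exponents are optimal (Theorem 3).

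Section 2 discusses earlier work, Section 3 states the theorems, and Section 4 describes the construction. Appendix A contains the proofs.

## 2. Related Works

Our question is a Lipschitz extension problem with a Wasserstein target, and our example is built from graph coverings. We review these three subjects in turn.

### 2.1 Lipschitz Extension

Kirszbraun (1934) proved that a Lipschitz map from a subset of one Hilbert space into another extends to the whole space with the same constant. For Banach targets, Lee and Naor (2005), following Johnson et al. (1986), obtained losses $O(\sqrt k)$ for subsets of $\mathbb R^k$ and $O(\sqrt{\log M})$ for $M$ Euclidean points. These results can be phrased through $W_1$ (Ambrosio and Puglisi, 2020), and Theorem 3 is an adaptation of them to $W_p$.

The best published lower bound that we know for Banach targets is of order $k^{1/4}$ (Mendel and Naor, 2013). Naor (2021) gives obstructions to approximate extension. For the target $L_1$, the loss is bounded (Naor, 2026). Our lower bounds have exponent $1/2$, but they need $p>1$ and do not settle the Banach problem.

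### 2.2 Wasserstein Space

Lavenant (2019) extends Lipschitz $W_2$-valued maps from the boundary of a domain to its interior, with a constant that is not controlled by the boundary Lipschitz constant. Logaritsch and Marchese (2014) show that a loss $\sqrt{3/2}$ can be necessary for two-valued maps when the extension must remain two-valued. We allow the extension to use arbitrary distributions. We know of no published unbounded lower bound for $W_p$ over Euclidean space with $p>1$, with or without (1).

Two ideas from this literature enter our proofs. Testing a measure-valued map against a vector-valued function, as in Lemma 1, is the duality for the Dirichlet energy due to Brenier (2003) and Lavenant (2019). The last step of Proposition 2 is an elementary high-dimensional analogue of the snowflake embedding of Andoni et al. (2018).

### 2.3 Graph Coverings

Arzhantseva et al. (2012) and Ostrovskii (2012) use mod 2 homology covers to embed graphs of large girth. We combine such a cover with a random-sign model of the kernels $\gamma^{\operatorname{dist}}$ on trees (Haagerup, 1979). Lemma 2 is a discrete endpoint estimate in the manner of Young (1936).

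## 3. Theoretical Results on Interpolation of Conditional Distributions

### 3.1 Basic Notations

We write $|\cdot|$ for Euclidean and Hilbert norms, $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm, and $B_r$ for the closed ball of radius $r$ about $0$ in $\mathbb R^k$. The space $\mathcal P_p(\mathbb R^d)$ consists of the distributions with finite $p$-th moment, with the distance $W_p$ induced by $|\cdot|$. The letter $C$ and the symbols $\lesssim$, $\gtrsim$ refer to absolute constants. Throughout, $q=\min\{p,2\}$.

A *net* of $B_r$ is a subset whose points are at mutual distance at least $1$ and which comes within distance $1$ of every point of $B_r$. It has at most $(2r+1)^k$ points.

**Definition 1.** An *interpolant* of $(c_m,\mu_m)_m$ is a map $F:\operatorname{conv}\{c_m\}\to\mathcal P_p(\mathbb R^d)$ with $F(c_m)=\mu_m$ for all $m$. Its Lipschitz constant with respect to $W_p$ is denoted by $\operatorname{Lip}_p(F)$.

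The conditional distributions of any generator that fits the observed domains form an interpolant.

### 3.2 Lower Bounds

**Theorem 1.** For every sufficiently large $M$ there are a dimension $d$, at most $M$ labels $c_m\in\mathbb R^M$, and finitely supported distributions $\mu_m$ on $\mathbb R^d$ that satisfy (1) for all $p\in[1,\infty)$ and have the following property. For every $p\in(1,\infty)$, every interpolant satisfies
$$\operatorname{Lip}_p(F)\ \ge\ \frac{\sqrt{(q-1)\log M}}{C(\log\log M)^2}.$$
The bound still holds if $F(c_m)=\mu_m$ is weakened to
$$W_p(F(c_m),\mu_m)\le \frac{\operatorname{diam}\{c_m\}}{C(\log\log M)^{3/2}}.$$

The next theorem fixes the label dimension. For absolutely continuous $\mu_m$, let $T_{m\to m'}$ be the quadratic optimal transport map from $\mu_m$ to $\mu_{m'}$.

**Theorem 2.** Let $k\ge2$ and $0<\varepsilon\le1$. There are finitely many labels $c_m\in\mathbb R^k$ and compactly supported, absolutely continuous distributions $\mu_m$ on some $\mathbb R^d$ such that
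$$\tfrac12|c_m-c_{m'}|\le W_p(\mu_m,\mu_{m'})\le|c_m-c_{m'}|\qquad(1\le p<\infty),$$
$$\|T_{l\to m'}-T_{m\to m'}\circ T_{l\to m}\|_{L^2(\mu_l)}\le\varepsilon\operatorname{diam}\{c_l,c_m,c_{m'}\} \tag{2}$$
for all $l,m,m'$, and such that for every $p\in(1,\infty)$ every interpolant satisfies
$$\operatorname{Lip}_p(F)\ge\frac{\varepsilon\sqrt{(q-1)k}}{C\log k}.$$

### 3.3 An Upper Bound with the Same Exponents

**Theorem 3.** Let $1\le p<\infty$ and $M\ge2$. Let $c_1,\dots,c_M\in\mathbb R^k$ and $\mu_m\in\mathcal P_p(\mathbb R^d)$ satisfy $W_p(\mu_m,\mu_{m'})\le|c_m-c_{m'}|$. Then some interpolant has
$$\operatorname{Lip}_p(F)\le C_p\min\{\sqrt k,\sqrt{\log M}\},$$
where $C_p$ depends only on $p$.

Thus, for fixed $p>1$ and unrestricted dimensions, the worst loss for $M$ domains is $(\log M)^{1/2-o(1)}$ whether or not (1) is imposed.

## 4. Proposed Construction

### 4.1 Motivation

Suppose that the label of an observed sample can be recovered by a smooth regressor. As the label moves in any of $k$ orthogonal directions, the mean prediction under the generated distribution must follow it on average. If the Jacobian of the regressor has only a few large singular values at each point, a given sample can contribute to only a few directions. The contributing samples must then move fast.

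**Definition 2.** Let $(\mu_a)_{a\in A}$ be distributions on $\mathbb R^d$ indexed by $A\subset\mathbb R^k$. A *$(K,\eta)$-regressor* is a smooth map $\mathrm{Reg}:\mathbb R^d\to\mathbb R^k$ with bounded second derivatives such that $\|D\mathrm{Reg}\|_{\rm HS}\le K$ everywhere and $|\mathrm{Reg}(z)-a|\le\eta$ for $z\in\operatorname{supp}\mu_a$.

**Lemma 1.** Let $1<p<\infty$ and $r\ge4(\sqrt k+\eta+1)$. Let $A$ be a net of $B_r$, and suppose that $(\mu_a)_{a\in A}$ has a $(K,\eta)$-regressor. If $F:\mathbb R^k\to\mathcal P_p(\mathbb R^d)$ satisfies $W_p(F(a),\mu_a)\le r/(4K)$ on $A$, then
$$\operatorname{Lip}_p(F)\ge\frac{\sqrt{(q-1)k}}{2K}.$$

For $\mu_a=\delta_a$, the identity is a regressor with $K=\sqrt k$, and the lemma gives no obstruction. We need Lipschitz data for which $K$ is far smaller.

### 4.2 A Regressor with a Logarithmic Jacobian

**Definition 3.** A family of finitely supported distributions is *parallel* if any two members have a coupling that moves every point by exactly the distance between their supports.

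For such a family, $W_p$ equals this distance for every $p$, and we write $W$ for it. Families of point masses are parallel. Dilations and products of parallel families are parallel, and $W^2$ is additive under products.

**Proposition 1.** For all integers $k\ge1$ and $R\ge2$, there are a net $A$ of $B_R$ and a parallel family $(\mu_a)_{a\in A}$ on some $\mathbb R^d$ that satisfies $W(\mu_a,\mu_b)\le|a-b|$ and has a $(C\log R,0)$-regressor.

This is the main step. We join nearby labels by edges, pass to a finite cover that is locally a tree, and embed the cover in Euclidean space. The distribution $\mu_a$ is uniform on the fiber over $a$. At a point near the embedded cover, the regressor compares the energy on the two sides of each edge. The edges with comparable energies on both sides lie on a single path, and only they contribute to the Jacobian.

### 4.3 From Lipschitz Labels to Isometric Labels

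The distances in Proposition 1 need not be Euclidean. We take a product of translated, rotated and dilated copies, which makes the squared distance nearly a difference of two squared Euclidean distances. Two further factors cancel the negative term and the error.

**Proposition 2.** For every $k\ge2$ there are a net $A$ of $B_{50k}$, a parallel family $(\nu_a)_{a\in A}$ with a $(C\log k,10)$-regressor, and points $c_a\in\mathbb R^{|A|}$ such that
$$W(\nu_a,\nu_b)=|c_a-c_b|\le C\sqrt{\log k}\,|a-b|\qquad(a,b\in A).$$

### 4.4 Relationship with the Wasserstein Geodesic Generator

Kim et al. (2023) use the metric $d_{\rm Enc}$, the Euclidean distance between pairs of a representation and a label. Between conditional distributions at $c$ and $c'$, the resulting Wasserstein distance is at least the distance between the laws of the representations, and exceeds it by at most $|c-c'|$. Our bounds therefore apply in their metric, up to constants.

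Take the encoder and generator to be the identity on a large ball. The example of Theorem 2 then satisfies their conditions (A1)–(A3) on the observed domains, with $p=2$.

The left side of (2) is the composition defect in their barycenter theorem. If it vanishes, $c_m\mapsto T_{1\to m}$ is $1$-Lipschitz into $L^2(\mu_1)$. Extending this map by Kirszbraun's theorem and pushing $\mu_1$ forward gives an interpolant with $\operatorname{Lip}_2\le1$. Theorem 2 shows that no fixed positive tolerance in (2) gives a bound independent of $k$.

## 5. Conclusion

Geodesic interpolation is lossless for scalar labels. For vector labels and $p>1$, the optimal worst-case loss has exponent $1/2$ in both $k$ and $\log M$, and exact isometry of the labels does not lower the exponent in $\log M$. The remaining gaps are the factors $\log k$ and $(\log\log M)^2$. Our examples use a very large $d$. We prove no lower bound for fixed $d$ or for $p=1$, and we do not determine the dependence on $k$ under exact isometry.

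## Appendix A. Proofs

### A.1 Proof of Lemma 1

Let $L=\operatorname{Lip}_p(F)$. We may assume $KL\le\sqrt k$, since otherwise the bound holds. The map $g(x)=\int\mathrm{Reg}\,dF(x)$ is $KL$-Lipschitz. Comparing $x\in B_r$ with a nearest point of $A$ gives
$$|g(x)-x|\le KL+r/4+\eta+1\le r/2.$$
By the divergence theorem, the mean of $\operatorname{div}g$ over $B_r$ is at least $k/2$.

Let $g$ be differentiable at $x$, let $\theta\in\mathbb R^k$, and let $(Z,Z')$ be a $W_q$-optimal coupling of $F(x)$ and $F(x+t\theta)$. The first two derivatives of $\mathrm{Reg}$ are bounded, so its first-order Taylor remainder is $O(|Z'-Z|^q)$. This has expectation $O(t^q)=o(t)$. With $q'=q/(q-1)$, Hölder's inequality gives
$$\langle\theta,Dg(x)\theta\rangle\le L|\theta|\Big(\int|D\mathrm{Reg}(z)^{\mathsf T}\theta|^{q'}\,F(x)(dz)\Big)^{1/q'}.$$

Now take $\theta$ standard Gaussian. For any matrix $Q$, the scalar Gaussian moment bound and Minkowski's inequality give $(\mathbb E|Q\theta|^{q'})^{1/q'}\le\sqrt{q'-1}\,\|Q\|_{\rm HS}$. Also $(\mathbb E|\theta|^q)^{1/q}\le\sqrt k$. A second use of Hölder's inequality yields
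$$\operatorname{div}g(x)\le KL\sqrt{k/(q-1)}.$$
Comparing this with $k/2$ proves the lemma. ∎

### A.2 A Summation Lemma

For a finite sequence of vectors, write $\|u\|=(\sum_i|u_i|^2)^{1/2}$.

**Lemma 2.** Let $u_1,\dots,u_n\in\mathbb R^k$. Let $\xi_0,\dots,\xi_{n+1}$ lie in a Hilbert space, with $\xi_0=\xi_{n+1}=0$ and $\sum_l|\xi_{i_{l+1}}-\xi_{i_l}|^2\le\mathcal V^2$ for every increasing sequence of indices. For each $j\ge0$ with $2^{j+1}\le n+1$, let $V^j_0,\dots,V^j_n\in\mathbb R^k$ be arbitrary, and set
$$I_j=\sum_{i=1}^n\Big(2^{-j}|V^j_{i-1}+V^j_i|^2+2^j|V^j_i-V^j_{i-1}+u_i|^2\Big).$$
Then
$$\Big\|\sum_{i=1}^nu_i\otimes\xi_i\Big\|_{\rm HS}\le8\mathcal V\Big(\|u\|+\sum_j\sqrt{I_j}\Big).$$

*Proof.* For $s=2^j\le n+1$, divide $[0,n+1]$ at integer points into intervals with lengths in $[s,2s)$. Let $\xi^j$ be the piecewise linear interpolation of $\xi$ at the endpoints. Then $\xi^0=\xi$, and $\xi^j=0$ for the largest such $j$. Write $\Delta$ for the forward difference. The hypothesis on $\xi$ gives
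$$\|\Delta\xi^j\|^2\le\mathcal V^2/s,\qquad\|\xi-\xi^j\|^2\le2s\mathcal V^2.$$
For the second bound, note that on each interval $|\xi-\xi^j|$ is at most the diameter of the values of $\xi$ there. Hence $\xi=\sum_jg^j$, where $g^j=\xi^j-\xi^{j+1}$ vanishes at $0$ and $n+1$ and satisfies
$$\|g^j\|\le4\sqrt s\,\mathcal V,\qquad\|\Delta g^j\|\le2\mathcal V/\sqrt s.$$

Fix $j$ and put $b_i=V_i^j-V_{i-1}^j+u_i$. Then $\|b\|\le\sqrt{I_j/s}$. The parallelogram identity for $V^j_{i-1},V^j_i$ gives $\|V^j\|\le2\sqrt{sI_j}+\|u\|$. Summation by parts gives
$$\sum_{i=1}^nu_i\otimes g^j_i=\sum_{i=1}^nb_i\otimes g^j_i+\sum_{i=0}^nV^j_i\otimes(g^j_{i+1}-g^j_i).$$
By Cauchy–Schwarz, its norm is at most $\mathcal V(8\sqrt{I_j}+2^{1-j/2}\|u\|)$. Sum over $j$. ∎

### A.3 Proof of Proposition 1

Set
$$\rho=2R,\qquad D=8\rho^2,\qquad J=\lceil\log_2(2D+1)\rceil,\qquad\Lambda=\sqrt{1+9J},$$
$$E_0=(\rho+2\Lambda D)^2,\qquad T=\lceil800DE_0\rceil.$$

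**Step 1: three coverings.** Let $A$ be a maximal $1$-separated subset of $\mathbb Q^k\cap B_R$. It is a net. Let $G_0$ be the graph on $A$ that joins distinct points at distance at most $3$. Rounding points along a segment shows that the graph distance from $a$ to $b$ is at most $\lceil|a-b|\rceil\le2|a-b|$.

A vertex $v$ of any cover of $G_0$ has a label $a(v)\in A$. For a directed edge $e=(v,w)$, write $\bar e=(w,v)$ and $u_e=a(w)-a(v)$.

Let $G_1$ be a finite connected cover of $G_0$ with girth greater than $10T$. It exists because free groups are residually finite. Let $\Omega=\{\pm1\}^{E(G_1)}$. For $0\le j<J$, let $P_j$ be the law on $\Omega$ of independent signs with mean
$$\gamma_j=\frac{2^j-1}{2^j+1}.$$
Choose an integer $N$ with $N\sqrt{P_j(\omega)}>100(\rho+2\Lambda T)$ for all $j$ and $\omega$.

Consider triples $(x,\sigma,\varphi)$, where $x$ is a vertex of $G_1$, $\sigma:\Omega\to\{\pm1\}$, and $\varphi:\Omega\to(\mathbb R/N\mathbb Z)^k$. For each edge $e=(x,x')$, join this triple to $(x',\sigma',\varphi')$, where
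$$\sigma'(\omega)=\omega_e\sigma(\omega),\qquad\varphi'=\varphi+u_e\,\frac{\sigma+\sigma'}2.$$
This relation is symmetric. Let $G_2$ be the component of a triple $y_0=(x_0,1,0)$. It covers $G_1$, and it is finite because the labels are rational.

Finally, consider pairs $(y,h)$, where $y$ is a vertex of $G_2$ and $h\subset E(G_2)$. Crossing an edge of $G_2$ toggles its membership in $h$. Let $G$ be the component of $(y_0,\emptyset)$. It is a finite cover of $G_2$, and each of its vertices $v$ carries data $y_v,h_v,\sigma_v,\varphi_v$. The vertices of odd degree in $h_v$ form the set $\{y_v\}\triangle\{y_0\}$. It follows that
$$\ell=|h_v\triangle h_w|\le T\ \Longrightarrow\ v\text{ and }w\text{ are joined by a path with }\ell\text{ edges}. \tag{3}$$
Indeed, the girth makes $h_v\triangle h_w$ a forest, and its odd vertices are $\{y_v\}\triangle\{y_w\}$. It is therefore a possibly empty path from $y_v$ to $y_w$, whose lift from $v$ ends at $w$.

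**Step 2: the distributions.** Let
$$H=\mathbb R^{E(G_2)}\oplus\bigoplus_{j<J}L^2(P_j;\mathbb R^k).$$
Let $\mathbb X$ be the quotient of $H$ obtained by reducing all function values in the last $J$ summands modulo $N$. It is a product of lines and of circles of lengths $N\sqrt{P_j(\omega)}$. Put
$$\Psi(v)=(\mathbf 1_{h_v},\varphi_v,\dots,\varphi_v)\in\mathbb X.$$
Adjacent vertices have images at distance at most $\Lambda$. Let $\iota:\mathbb X\to\mathbb R^d$ keep the lines and realize each circle as a round planar circle of the same length. Let $\mu_a$ be the law of $\iota\Psi(v)$ for a uniform vertex $v$ with label $a$.

Lifting a walk in $G_0$ gives a bijection between the fibers over its endpoints. Hence $W_p(\mu_a,\mu_b)\le2\Lambda|a-b|$.

To see that the family is parallel, take a closest pair of points in the two supports. Their squared distance is at most $(4R\Lambda)^2\le T$. By (3), the corresponding vertices are joined by a path with $\ell\le T$ edges. Project this path to $G_0$, and let $u_1,\dots,u_\ell$ be its label increments.

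Every lift of the projected walk uses distinct edges of $G_1$. Along any lift, $h$ therefore changes in $\ell$ coordinates, and $\varphi$ changes by
$$\sigma\sum_{i=1}^\ell u_i\,\frac{\omega_1\cdots\omega_{i-1}+\omega_1\cdots\omega_i}2.$$
Here $\sigma$ is the initial sign function, and the $\omega_i$ are independent with mean $\gamma_j$ under $P_j$. The contribution of summand $j$ to the squared Euclidean displacement is the $P_j$-expectation of a fixed even function of this change. So all lifts have the same displacement, and the bijection is the required coupling.

**Step 3: coordinates attached to edges.** Call a vertex $o$ an *anchor* of $z\in\mathbb X$ if $\operatorname{dist}(z,\Psi(o))<\rho$. By (3), two anchors of $z$ are at graph distance less than $4\rho^2=D/2$.

Fix $z$ and an anchor $o$. The ball $\mathcal T$ of radius $2T$ about $o$ is a tree that maps injectively to $G_1$. For $v\in\mathcal T$, the difference $z-\Psi(v)$ has a representative
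$$z_v=(z_v^h,z_v^0,\dots,z_v^{J-1})\in H,\qquad|z_v|\le\rho+\Lambda\operatorname{dist}_G(o,v).$$
By the choice of $N$, it is the unique shortest representative, and its derivative in $z$ is the identity. For the same reason, along an edge $e=(v,w)$,
$$z_v^h-z_w^h=\mathbf 1_{h_w}-\mathbf 1_{h_v},\qquad z_v^j-z_w^j=u_e(\sigma_v+\sigma_w)/2. \tag{4}$$

Write $\mathbb E_j$ for expectation under $P_j$, and define
$$\zeta_e^j=\frac{\sigma_w-\gamma_j\sigma_v}{\sqrt{1-\gamma_j^2}},\qquad Y_e^h=\langle z_v^h,\mathbf 1_{h_w}-\mathbf 1_{h_v}\rangle,\qquad Y_e^j=\mathbb E_j[\zeta_e^jz_v^j].$$
Collect the last two into $Y_e=L_ez_v\in\mathbb R^{1+kJ}$, where $L_e$ is linear on $H$.

For $x\in\mathcal T$, let $\mathcal E_x$ be the set of edges of $\mathcal T$, directed away from $x$. We claim that
$$Y_e=L_ez_x,\qquad L_eL_f^*=\mathbf 1_{\{e=f\}}\,\mathrm{Id}\qquad(e,f\in\mathcal E_x). \tag{5}$$
For the $h$-coordinate this holds because distinct edges of $\mathcal T$ have distinct images in $G_2$. For the other coordinates, let $e=(v,w)$ and note that
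$$\zeta_e^j=\sigma_x\Big(\prod_{e'\in[x,v]}\omega_{e'}\Big)\frac{\omega_e-\gamma_j}{\sqrt{1-\gamma_j^2}}.$$
By (4), $z_x^j-z_v^j$ is $\sigma_x$ times a function of the signs on $[x,v]$. Since $\sigma_x^2=1$ and $\omega_e-\gamma_j$ is centered and independent of those signs, $\mathbb E_j[\zeta_e^j(z_x^j-z_v^j)]=0$. If $e\ne f$, one of the two edges does not lie on the path from $x$ through the other. Its sign enters $\zeta_e^j\zeta_f^j$ only through a centered factor, so the product has mean zero. Finally $\mathbb E_j(\zeta_e^j)^2=1$. This proves (5).

Let $\mathcal B$ be the ball of radius $2D$ about $o$. Bessel's inequality gives
$$\sum_{e\in\mathcal E_o}|Y_e|^2\le\rho^2,\qquad\sum_{e\in\mathcal E_x}|Y_e|^2\le E_0\quad(x\in\mathcal B). \tag{6}$$

We also need relations between the two orientations of an edge. By (4), $Y_e^h+Y_{\bar e}^h=1$, so
$$|Y_e|^2+|Y_{\bar e}|^2\ge1/2. \tag{7}$$
Put $V^j(v)=\mathbb E_j[\sigma_vz_v^j]$. From (4) and $\mathbb E_j[\sigma_v\sigma_w]=\gamma_j$ we get
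$$\sqrt{1-\gamma_j^2}\;Y_e^j=V^j(w)-\gamma_jV^j(v)+\tfrac12(1+\gamma_j)u_e.$$
Add and subtract the same identity for $\bar e$. Since $(1+\gamma_j)/(1-\gamma_j)=2^j$,
$$2\big(|Y_e^j|^2+|Y_{\bar e}^j|^2\big)=2^{-j}|V^j(v)+V^j(w)|^2+2^j|V^j(w)-V^j(v)+u_e|^2. \tag{8}$$

**Step 4: the regressor near the cover.** Say that a directed edge $f$ *follows* $e$ at distance $i\ge0$ if $e$ and $f$ are the first and last edges of a path in $\mathcal T$ with $i+1$ edges. In that case set $\tau_e(f)=(1-i/T)_+$, and otherwise set $\tau_e(f)=0$. For a directed edge $e$ of $\mathcal B$, define
$$S_e=\sum_f\tau_e(f)|Y_f|^2,\qquad\theta_e=\frac{S_e}{S_e+S_{\bar e}}.$$
These quantities do not depend on the anchor used to compute them. By (7), the denominator is at least $1/2$.

If $f$ follows $e$ within $\mathcal B$, then $\tau_e\ge\tau_f-4D/T$. Put $\delta=1/100\ge8DE_0/T$. By (6), for edges of $\mathcal B$,
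$$S_e\ge S_f-\delta\ \text{ if }f\text{ follows }e,\qquad S_e\ge S_f+S_{f'}-\delta\ \text{ if }f,f'\text{ follow }e\text{ in disjoint branches}. \tag{9}$$

Fix a smooth function $\psi$ with $\psi=0$ on $[0,2/5]$ and $\psi(t)+\psi(1-t)=1$. Define
$$\mathrm{Reg}_0(z)=a(o)+\sum_e\psi(\theta_e)\,u_e, \tag{10}$$
where the sum runs over the edges of the ball of radius $D$ about $o$, directed away from $o$.

We check that (10) does not depend on $o$. Let $e\in\mathcal E_o$ have its head at distance $\ell\in[D,2D]$ from $o$. Then $S_e\le\rho^2$ by (6). Applying (6) and (7) along the path back to $o$ gives
$$S_{\bar e}\ge\tfrac12(\ell/2-\rho^2)\ge\tfrac32\rho^2.$$
Thus $\psi(\theta_e)=0$. For two anchors, both sums may therefore be extended to the union of their two balls of radius $D$. On this fixed tree, moving the root across an edge $e$ changes (10) by $u_e(1-\psi(\theta_e)-\psi(\theta_{\bar e}))=0$.

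Hence $\mathrm{Reg}_0$ is well defined and smooth on the open set of points that have an anchor. At $z=\Psi(o)$, (5) gives $S_e=0$ for every edge in (10), so $\mathrm{Reg}_0(\Psi(o))=a(o)$.

**Step 5: the Jacobian.** We have $D\mathrm{Reg}_0=\sum_eu_e\otimes\nabla[\psi(\theta_e)]$, and reversing an edge leaves its term unchanged. Call an edge in (10) *active* if $2/5<\theta_e<3/5$. Only active edges contribute, so we may assume that there is one. An active edge satisfies $S_e>1/5$ and $\frac23S_e<S_{\bar e}<\frac32S_e$.

The active edges lie on one path. Otherwise three of them, $e,f,f'$, lie in different branches at some vertex. Direct them away from that vertex, and let $\Sigma=S_e+S_f+S_{f'}>3/5$. Applying the second part of (9) to $\bar e,\bar f,\bar f'$ and adding gives $\frac32\Sigma>2\Sigma-3\delta$, a contradiction.

Let $e_i=(v_{i-1},v_i)$, $1\le i\le n$, be the shortest path containing the active edges. Then $n\le2D$, and $e_1$ and $e_n$ are active. Put $\Gamma=S_{e_1}\ge20\delta$. By (9),
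$$S_{e_n}-\delta\le S_{e_i}\le S_{e_1}+\delta,\qquad S_{\bar e_1}-\delta\le S_{\bar e_i}\le S_{\bar e_n}+\delta.$$
Activity of the two end edges gives $S_{\bar e_1}\ge\frac23\Gamma$, $S_{\bar e_n}\le\frac32(\Gamma+\delta)$ and $S_{e_n}\ge\frac23(\frac23\Gamma-\delta)$. Therefore
$$S_{e_i},\,S_{\bar e_i}\in[\Gamma/3,\,2\Gamma]\qquad(1\le i\le n). \tag{11}$$

For fixed $f\in\mathcal E_{v_0}$, the sequence $i\mapsto\tau_{e_i}(f)$ is nondecreasing while $f$ follows $e_i$, and is zero afterwards. Its maximum is at most $\tau_{e_1}(f)+4D/T$, and its total variation is at most twice its maximum. By (6) and (11),
$$\sum_f\max_i\tau_{e_i}(f)\,|Y_f|^2\le3\Gamma.$$
The same bound holds for the reversed path. Since $\tau_e(e)=1$, we obtain
$$\sum_{i=1}^n\big(|Y_{e_i}|^2+|Y_{\bar e_i}|^2\big)\le6\Gamma. \tag{12}$$
We also obtain $\sum_{i<n}m_i\le12\Gamma$, where
$$m_i=\sum_f\Big(|\tau_{e_{i+1}}(f)-\tau_{e_i}(f)|+|\tau_{\bar e_{i+1}}(f)-\tau_{\bar e_i}(f)|\Big)|Y_f|^2.$$

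For $i<i'$ write $m=m_i+\dots+m_{i'-1}$. Since $\nabla S_e=2\sum_f\tau_e(f)L_f^*Y_f$, the orthogonality in (5) gives
$$|\nabla S_{e_i}|^2\le8\Gamma,\qquad|\nabla S_{e_i}-\nabla S_{e_{i'}}|^2\le4m.$$
Moreover $|S_{e_i}-S_{e_{i'}}|\le m\le\sqrt{12\Gamma m}$. The same estimates hold for the reversed edges.

On the square $[\Gamma/3,2\Gamma]^2$, the function $(s,t)\mapsto\psi(s/(s+t))$ has first derivatives $O(\Gamma^{-1})$ and second derivatives $O(\Gamma^{-2})$. By the chain rule, $\xi_i=\nabla[\psi(\theta_{e_i})]$ satisfies
$$|\xi_i|^2\lesssim\Gamma^{-1},\qquad|\xi_i-\xi_{i'}|^2\lesssim\Gamma^{-2}(m_i+\dots+m_{i'-1}).$$
After setting $\xi_0=\xi_{n+1}=0$, the hypothesis of Lemma 2 holds with $\mathcal V\lesssim\Gamma^{-1/2}$.

Apply that lemma with $u_i=u_{e_i}$ and $V_i^j=V^j(v_i)$. All the required scales are available because $n+1\le2^J$. By (8) and (12), $\sum_jI_j\le12\Gamma$. By (7) and (12), $\|u\|^2\le9n\le108\Gamma$. Hence
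$$\|D\mathrm{Reg}_0\|_{\rm HS}\lesssim\Gamma^{-1/2}\big(\sqrt\Gamma+\sqrt{J\Gamma}\big)\lesssim\sqrt J.$$

**Step 6: extension to $\mathbb R^d$.** Let $U$ be the union of the open balls of radius $R$ about the points $\iota\Psi(o)$. Every circle has radius greater than $2R$. Radial projection in each plane therefore defines a smooth map $\Pi:U\to\mathbb X$ whose differential has norm at most $2$. It sends the ball about $\iota\Psi(o)$ to points anchored at $o$.

On $U$, the Jacobian of $\mathrm{Reg}_0\circ\Pi$ has Hilbert–Schmidt norm $O(\sqrt J)$, and consequently $|\mathrm{Reg}_0\circ\Pi|\lesssim R\sqrt J$. Multiply this map by a smooth cutoff with values in $[0,1]$ that is compactly supported in $U$, equals $1$ at the points $\iota\Psi(o)$, and has gradient at most $3/R$. The result is a $(C\sqrt J,0)$-regressor.

Finally, dilate $\mathbb R^d$ by $1/(2\Lambda)$. Then $W(\mu_a,\mu_b)\le|a-b|$, and the Jacobian bound becomes $O(\Lambda\sqrt J)=O(\log R)$. ∎

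### A.4 Proof of Proposition 2

Let $A$ be a net of $B_{50k}$, and put $t_*=100k$ and $R=t_*^{10}$. Take the family $(\mu_b)$ and the $(K,0)$-regressor $\mathrm{Reg}$ of Proposition 1 for this $R$, so that $K\lesssim\log k$. Let $n(x)$ be a Borel choice of a nearest point in its net. For $x,y\in B_R$, put
$$f(x,y)=W(\mu_{n(x)},\mu_{n(y)})^2\le(|x-y|+2)^2.$$

**Step 1: averaging.** Let $X$ be uniform on $B_{R/2}$, and let $O$ be an independent uniform orthogonal matrix. For a fixed unit vector $v$ and $0\le s\le t_*^3$, set $g(s)=\mathbb Ef(X,X+sOv)\le(s+2)^2$. Define the measure
$$m(d\lambda)=\big(1-e^{-1/\lambda^2}\big)^2\,\frac{d\lambda}\lambda\quad\text{on }[t_*^{-1},t_*^2].$$
Its total mass is $O(\log k)$. Also $\int\lambda\,dm\le4/3$, and integration over $[1/2,1]$ shows that $Z:=\int\lambda^2dm\ge1/7$. Put
$$\bar f(a,b)=\int\mathbb Ef(X+\lambda Oa,X+\lambda Ob)\,m(d\lambda).$$

Let $a\ne b$ be in $A$, and write $t=|a-b|\in[1,t_*]$. Given $O$, the laws of $X+\lambda Oa$ and $X$ differ in total variation by at most $2k\lambda|a|/R\le t_*^{-6}$. The relevant values of $f$ are at most $4t_*^6$. So the expectation above differs from $g(\lambda t)$ by at most $4$. Substituting $s=\lambda t$ gives
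$$\bar f(a,b)=\int_{t/t_*}^{t\,t_*^2}g(s)\big(1-e^{-t^2/s^2}\big)^2\frac{ds}s+O(\log k).$$
The range $s<1$ contributes at most $9\log t_*$. The range $s>t_*^2$ contributes at most $\int_{t_*^2}^\infty9t^4s^{-3}ds\le9/2$.

For $\beta\in\{1,2\}$, define
$$Q_\beta(a,b)=\int_1^{t_*^2}g(s)\big(1-e^{-\beta|a-b|^2/s^2}\big)\frac{ds}s\ \lesssim\ |a-b|^2\log k.$$
Since $(1-e^{-x})^2=2(1-e^{-x})-(1-e^{-2x})$, there is a number $B=C\log k$ with
$$|\bar f-2Q_1+Q_2|\le B\quad\text{on all pairs of distinct points of }A. \tag{13}$$
Gaussian kernels are positive definite and $g\ge0$, so each $Q_\beta$ is a squared Euclidean distance on $A$ (Schoenberg, 1938).

**Step 2: realizing the average.** The mean of a bounded measurable map into a finite-dimensional space is a finite convex combination of its values. We can therefore choose finitely many triples $(X_i,O_i,\lambda_i)$ and weights $w_i>0$ that reproduce all the integrals $\bar f(a,b)$, $\int\lambda\,dm$ and $\int\lambda^2dm$.

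Let $\nu_a^{(1)}$ be the product over $i$ of the distributions $\mu_{n(X_i+\lambda_iO_ia)}$, the $i$-th dilated by $\sqrt{w_i}$. This family is parallel, with $W^2=\bar f$. Define
$$\overline{\mathrm{Reg}}\big((z_i)_i\big)=\sum_i\frac{w_i\lambda_i}Z\,O_i^{\mathsf T}\Big(\mathrm{Reg}(z_i/\sqrt{w_i})-X_i\Big).$$
On the support of $\nu_a^{(1)}$, this differs from $a$ by at most $\sum_iw_i\lambda_i/Z<10$. The summands depend on orthogonal blocks of coordinates, so
$$\|D\overline{\mathrm{Reg}}\|_{\rm HS}^2\le K^2\sum_i\frac{w_i\lambda_i^2}{Z^2}\le7K^2.$$

**Step 3: exact correction.** Let $(\nu_a^{(2)})$ be point masses with $W^2=Q_2$. By (13), the weights
$$e_{ab}=3B-(\bar f-2Q_1+Q_2)(a,b)\qquad(a\ne b)$$
lie in $[2B,4B]$.

Fix $a_0\in A$. Represent an edge set $h$ of the complete graph on $A$ by the vector $(\sqrt{e_{ab}}\,\mathbf 1_{\{a,b\}\in h})_{\{a,b\}}$. Let $\nu_a^{(3)}$ be uniform on the edge sets whose vertices of odd degree form $\{a\}\triangle\{a_0\}$.

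Take edge sets belonging to $a$ and to $b\ne a$. Their symmetric difference is either the single edge $\{a,b\}$ or contains at least two edges. In both cases its weight is at least $e_{ab}$. Toggling the edge $\{a,b\}$ is a bijection between the two supports that attains this weight. Thus $(\nu_a^{(3)})$ is parallel, with $W^2=e_{ab}$.

The product $\nu_a=\nu_a^{(1)}\otimes\nu_a^{(2)}\otimes\nu_a^{(3)}$ is parallel and inherits the regressor of its first factor. It satisfies
$$W(\nu_a,\nu_b)^2=2Q_1(a,b)+3B\,\mathbf 1_{\{a\ne b\}}.$$
Both terms are squared Euclidean distances, the second being that of a regular simplex. Their sum is therefore $|c_a-c_b|^2$ for some points $c_a\in\mathbb R^{|A|}$. It is $O(|a-b|^2\log k)$ because $A$ is $1$-separated. ∎

### A.5 Proof of Theorem 1

Let $k$ be the largest integer with $(100k+1)^k\le M$. For large $M$ we have $k\gtrsim\log M/\log\log M$ and $\log k\le\log\log M$. Take the labels $c_a$ and distributions $\nu_a$ of Proposition 2. There are at most $M$ of them, and they satisfy (1).

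Extend $a\mapsto c_a$ by Kirszbraun's theorem and project onto $\operatorname{conv}\{c_a\}$. This gives a $C\sqrt{\log k}$-Lipschitz map $\kappa:\mathbb R^k\to\operatorname{conv}\{c_a\}$ with $\kappa(a)=c_a$. Apply Lemma 1 to $F\circ\kappa$, with $r=50k$, $\eta=10$ and $K=C\log k$. It yields
$$\operatorname{Lip}_p(F)\gtrsim\frac{\sqrt{(q-1)k}}{(\log k)^{3/2}}\gtrsim\frac{\sqrt{(q-1)\log M}}{(\log\log M)^2}.$$
The lemma allows a fitting error $r/(4K)$. Since $\operatorname{diam}\{c_a\}\lesssim r\sqrt{\log k}$, this covers the stated tolerance. ∎

### A.6 Proof of Theorem 2

Take the family of Proposition 1 with $R=50k$, together with its $(K,0)$-regressor, and let $Z_a$ have law $\mu_a$. Use the labels $a\in A$ and the laws of
$$(\varepsilon Z_a/3,\ a/2)+U,$$
where $U$ is independent and uniform on the ball of radius $\varepsilon/(3K)$ about $0$ in $\mathbb R^{d+k}$. These laws are absolutely continuous and compactly supported. Using the same $U$ in a coupling gives the upper bound on $W_p$, and comparing means gives the lower bound.

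Translating the distributions conjugates their quadratic optimal maps by the translations. The left side of (2) is therefore unchanged if we remove the shifts $a/2$. After this removal, the triangle inequality in $L^2$ bounds it by the sum of the three pairwise $W_2$ distances. Each of these is at most $\varepsilon/3$ times the diameter of the three labels, which proves (2).

The map $(z,z')\mapsto\mathrm{Reg}(3z/\varepsilon)$ is a $(3K/\varepsilon,1)$-regressor. Apply Lemma 1 to the composition of $F$ with the projection onto $\operatorname{conv}A$. ∎

### A.7 Proof of Theorem 3

Write $A$ for the set of labels. Let $\mathcal G$ be the complete metric graph on $A$ with edge lengths $|a-b|$. Mapping each edge to a constant-speed Wasserstein geodesic gives a $1$-Lipschitz map $\mathcal G\to\mathcal P_p(\mathbb R^d)$. By joint convexity of $W_p^p$, taking mixtures gives a $1$-Lipschitz map $\mathcal P_p(\mathcal G)\to\mathcal P_p(\mathbb R^d)$. It therefore suffices to interpolate $a\mapsto\delta_a$ in $\mathcal P_p(\mathcal G)$.

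Let $U_{ab}=U_{ba}$ be uniform on the edge $\{a,b\}$, with $U_{aa}=\delta_a$. For probability vectors $\alpha,\beta$ on $A$, put
$$\nu(\alpha,\beta)=\sum_{a,b}\alpha_a\beta_bU_{ab}.$$

Let $\alpha$ have positive entries and let $\alpha'$ be near $\alpha$. For fixed $b$, couple $\sum_a\alpha_aU_{ab}$ with $\sum_a\alpha'_aU_{ab}$ by matching mass in order along each edge, starting from $a$. Matched mass moves by at most $|a-b|\,|\alpha_a'-\alpha_a|/\alpha_a$. The unmatched mass is $O(|\alpha'-\alpha|)$ and lies within $O(|\alpha'-\alpha|)$ of $b$, with constants locally uniform in $\alpha$. Its transport cost is thus $O(|\alpha'-\alpha|^{p+1})$.

Since $\nu$ is symmetric, a locally Lipschitz curve of positive vectors $\alpha$ gives a locally Lipschitz curve $\nu(\alpha,\alpha)$. Almost everywhere, its speed is at most
$$2\Big(\sum_{a,b}\alpha_a\alpha_b\,|a-b|^p\,|\dot\alpha_a/\alpha_a|^p\Big)^{1/p}. \tag{14}$$

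Let $\ell(x)=\operatorname{dist}(x,A)$ and let $\xi$ be standard Gaussian in $\mathbb R^k$. Let $\alpha(x)$ be the law of the point $\hat a\in A$ nearest to $x+\ell(x)\xi/\sqrt k$. Off $A$, this vector is positive and locally Lipschitz in $x$. Moreover
$$|\hat a-x|\le\ell(x)\big(1+2|\xi|/\sqrt k\big). \tag{15}$$
Along a line with unit direction $v$, differentiating the Gaussian density gives, almost everywhere,
$$\frac{\dot\alpha_a}{\alpha_a}=\frac1\ell\,\mathbb E\Big[\sqrt k\,\langle\xi,v\rangle+(|\xi|^2-k)\dot\ell\ \Big|\ \hat a=a\Big],\qquad|\dot\ell|\le1.$$
By Jensen's inequality, this has $L^{2p}(\alpha)$ norm at most $C_p\sqrt k/\ell$. By (15), $|a-b|$ has $L^{2p}(\alpha\otimes\alpha)$ norm at most $C_p\ell$. Cauchy–Schwarz now bounds (14) by $C_p\sqrt k$, after enlarging $C_p$.

By (15), the map $x\mapsto\nu(\alpha(x),\alpha(x))$ is continuous at each $a\in A$, where it equals $\delta_a$. It is therefore $C_p\sqrt k$-Lipschitz on all of $\mathbb R^k$.

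For the bound in $M$, the lemma of Johnson and Lindenstrauss (1984) gives $P:A\to\mathbb R^{k'}$ with $k'\lesssim\log M$ and $|a-b|\le|Pa-Pb|\le2|a-b|$. Apply the construction above to the labels $Pa$, and compose it with a $2$-Lipschitz Kirszbraun extension of $P$. ∎
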